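# Undoing Threshold Selection in Latent Variable Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery under selection bias usually relies on constraints that survive the selection. We show that for linear Gaussian models with arbitrary latent variables, selection by thresholds can instead be undone. Suppose that units are kept according to an unknown rule involving finitely many linear inequalities in observed, latent and noise variables. Then the distribution of the selected data always determines the unselected distribution of the observed variables. For generic systems of truncation and probit selections, it also determines the number of selections, their admissible sets, and the unselected joint distribution of the observed variables and the hidden selection responses. Selected data are then as informative as unbiased data in which the responses were recorded. No condition on the graph is needed, and the selections may outnumber the observed variables. For a fixed number of thresholds, the unselected distribution can be estimated in polynomial time.

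## 1 Introduction

A questionnaire measures latent traits, and the same traits influence who answers it. Its data therefore contain dependence from two hidden sources, latent causes and selection. One would like to separate the two, recover the causal structure of the whole population, and learn how the sample was selected.

Conditional independence (CI) gives a partial answer through the FCI algorithm (Spirtes et al., 2000; Zhang, 2008), but says little about relations among latent variables. Covariance ranks say more (Sullivant et al., 2010). Dai et al. (2025) brought them to selected data and recovered a partial ancestral graph over the latent variables of a one-factor model. They also observed that a selection and a latent cause can produce identical ranks, and left open how far the two can be distinguished.

These methods avoid the non-Gaussian distribution that selection creates. That distribution is hard to work with. When selection depends on hidden variables, there may be no visible boundary in the data. The density is an unknown Gaussian density times an unknown smooth function, which can itself decay at a Gaussian rate. It is not evident that such a product has only one factorization.

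We prove that for threshold selection it does.

1. **The population is always identifiable** (Theorem 1). This requires no genericity, no external data, and no bound on the number of latent variables or thresholds.
2. **The selection is generically identifiable** (Theorem 2). One recovers the joint covariance that the observed variables and the selection responses had before selection, together with the admissible sets.
3. **Estimation is polynomial** for a fixed number of thresholds, and the degree of the polynomial must grow with that number (Theorem 3).

Every covariance-based identifiability result for unbiased data therefore holds under threshold selection. In the one-factor model, we obtain the Markov equivalence class of the latent DAG and the exact parents of each selection.

In §2 we explain why we look beyond covariances. The main theorems are in §3, their causal consequences in §4, and estimation in §5. Limitations are discussed in §6. Proofs are in Appendix A and further related work is in Appendix B.

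**Notations.** We write $[k]=\{1,\dots,k\}$, and $\varphi,\Phi$ for the standard normal density and distribution function. The observed vector $X\in\mathbb R^n$ has law $N(\mu,\Sigma)$ before selection, with cumulant generating function $q(t)=\mu^\top t+\frac12t^\top\Sigma t$. Its law among the retained units is the *selected law*. Expectations refer to the unselected population unless stated otherwise. MGF stands for moment generating function.

## 2 Motivation

### 2.1 Preliminaries on Rank Constraints

Let $V=\Lambda V+E$ be a linear Gaussian model on a DAG, with $X$ a subvector of $V$. Dai et al. (2025) add responses $Y_j=\beta_j^\top V+\epsilon_j$ for $j\in[k]$, and keep a unit when every $Y_j$ lies in an admissible set $\mathcal Y_j$. Adding the $Y_j$ to the DAG gives the *selection-augmented graph*.

A trek from $A$ to $B$ is a pair of directed paths with a common source, one ending in $A$ and one in $B$. Let $\tau(A,B)$ be the least $|C|+|D|$ such that every such trek meets $C$ on its first path or $D$ on its second. Without selection, $\operatorname{rank}\operatorname{Cov}(A,B)=\tau(A,B)$ for generic parameters (Sullivant et al., 2010).

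Theorem 1 of Dai et al. (2025) gives the rank after selection as
$$\tau(A\cup Y,B\cup Y)-k. \tag{1}$$
This is correct when Gaussian responses are conditioned on single values. With several dependent selections and larger admissible sets it can fail.

**Example 1 (Selection can destroy a low rank).** Take a centered chain $X_1\to X_2\to X_3$ with $Y_1=X_1$, $Y_2=X_3$ and $\mathcal Y_1=\mathcal Y_2=\{-1,1\}$. For $A=\{X_1,X_2\}$ and $B=\{X_2,X_3\}$, formula (1) gives rank one.

Let $-\lambda\ne0$ be the off-diagonal entry of the precision matrix of $(X_1,X_3)$. After selection this pair has unit variances and correlation $\tanh\lambda$, so the entry becomes $-\frac12\sinh2\lambda$. The conditional law of $X_2$ given the pair does not change. Hence the $(1,3)$ entry of the full precision matrix moves from $0$ to $\lambda-\frac12\sinh2\lambda\neq0$, and the rank is two. By continuity, this persists for small response noise and short intervals around $\pm1$. ∎

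### 2.2 Traces of the Population in Selected Data: an Example

**Example 2 (One interval).** Let $Y$ be a standardized Gaussian response with $\delta=\operatorname{Cov}(X,Y)$, and keep the units with $a\le Y\le b$. This includes the inverse Tetrad structure of Dai et al. (2025). The selected MGF is proportional to
$$M(t)=e^{q(t)}\{\Phi(\delta^\top t-a)-\Phi(\delta^\top t-b)\}.$$
The operator $\nabla-\nabla q$ annihilates the unselected MGF. Applied to $M$, it gives
$$(\nabla-\nabla q)M=\delta\,\{\varphi(a)e^{q_a}-\varphi(b)e^{q_b}\},$$
where $q_c$ is the cumulant generating function of $X$ given $Y=c$. Once $q$ is known, each threshold appears as a separate term. ∎

With many selections, the factor in braces in $M$ becomes a Gaussian probability of a union of polyhedra. We will show that such a factor can never absorb the exponential of a nonconstant quadratic. This identifies $q$, and repeated differentiation then exposes the thresholds.

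## 3 Identifiability under Threshold Selection

### 3.1 Threshold Selection Mechanisms

Only joint Gaussianity is used below. The latent structure is arbitrary, and the model may contain cycles.

**Definition 1 (Threshold selection).** Let $W_1,\dots,W_m$ be jointly Gaussian with $X$, with arbitrary means and a possibly singular covariance. A *threshold selection with $m$ thresholds* keeps a unit with probability
$$g(\mathbf 1\{W_1>0\},\dots,\mathbf 1\{W_m>0\})$$
for some $g:\{0,1\}^m\to[0,1]$. The overall probability of being kept must be positive.

This covers truncation, probit selection and all their Boolean combinations. To speak of individual selections, we use the conjunctive form of Dai et al. (2025).

**Definition 2 (Interval selection model).** Let $(X,Y)$ be jointly Gaussian. The responses $Y_1,\dots,Y_k$ are standardized and have a positive definite correlation matrix $\Gamma$. Put $\delta_j=\operatorname{Cov}(X,Y_j)$ and $\Delta=(\delta_1,\dots,\delta_k)$. A unit is kept when $Y_j\in\mathcal Y_j$ for all $j$. Each $\mathcal Y_j\subsetneq\mathbb R$ is a nonempty finite union of closed intervals of positive, possibly infinite, length. The points of $\partial\mathcal Y_j$ are its *thresholds*.

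Form a graph on $[k]$ and a root. Join $j$ to the root if $\delta_j\ne0$, and join $j$ to $l$ if $\Gamma_{jl}\ne0$. Call $I\subseteq[k]$ *attached* if $I$ and the root induce a connected subgraph.

The responses outside the root's component are independent of $X$ and of the other responses, so they cause no bias. We always delete them. Thus $[k]$ is attached.

**Definition 3 (Faces and regularity).** A *face* $F=(I,c)$ consists of a set $I\subseteq[k]$ and a threshold $c_j\in\partial\mathcal Y_j$ for each $j\in I$. It is *attached* if $I$ is. The model is *regular* if the Gaussian laws of $X$ given $Y_I=c$ are distinct for distinct attached faces.

Regularity only excludes coincidences. Write $\delta_{j|I}=\operatorname{Cov}(X,Y_j\mid Y_I)$.

**Proposition 1 (Regularity is generic in every graph).**

(a) If $\operatorname{rank}\Delta=k$, the model is regular.

(b) If $\delta_{j|I\setminus j}\neq0$ for all attached $I$ and all $j\in I$, the model is regular for almost all thresholds.

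(c) Fix any linear Gaussian model and any coefficients $\beta_j$. The hypothesis of (b) holds for almost all variances of the independent Gaussian noises $\epsilon_j$.

### 3.2 Identifying the Population and the Selection

**Theorem 1 (The unselected law is identifiable).** If threshold selections applied to $N(\mu,\Sigma)$ and $N(\mu',\Sigma')$ give the same selected law, then $\mu=\mu'$ and $\Sigma=\Sigma'$. The two selections may have different hidden variables, rules and numbers of thresholds.

**Theorem 2 (The selection is identifiable).** Let $\mathcal M$ be a regular interval selection model, and let $\mathcal M'$ be any interval selection model with the same selected law.

(a) $\mathcal M'$ has at least as many attached faces as $\mathcal M$. If it has equally many, it is regular.

(b) If $\mathcal M'$ is regular, then $k'=k$ and, after permuting its responses and changing their signs,
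$$(\mu',\Sigma',\Delta',\Gamma')=(\mu,\Sigma,\Delta,\Gamma),\qquad \mathcal Y'_j=\mathcal Y_j\quad\text{for all }j.$$

So $\mathcal M$ is both the only regular explanation of the data and the only explanation with the fewest attached faces. Relabeling and rescaling the responses, together with their admissible sets, never changes the data. These ambiguities are therefore unavoidable.

The theorem holds even for $n=1$ and arbitrary $k$. It also recovers responses that are uncorrelated with $X$ and matter only through other responses.

### 3.3 Limits of Identifiability: Examples

**Example 3 (Linear inequalities are needed in Theorem 1).** Let $X,E_1,E_2$ be independent standard normals. The single quadratic inequality $E_1^2+E_2^2>X^2$ keeps a unit with probability $e^{-X^2/2}$ given $X$. The selected law is $N(0,\frac12)$, which is also an unselected law. The single linear equality $X+E_1=0$ has the same effect. ∎

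If Gaussian responses conditioned on single values are present alongside thresholds, our theorems apply to the Gaussian population obtained by conditioning on them.

**Example 4 (Regularity is needed in Theorem 2).** With the same variables, compare
$$\{X+E_1\ge0,\ X+E_2\ge0\}\quad\text{and}\quad\{X+E_1\ge0,\ E_2-E_1\ge0\}.$$
Given $X=x$, these events have probabilities $\Phi(x)^2$ and $\frac12\Phi(x)^2$, so the selected laws agree. The second model is regular and has three attached faces. The first has four, two of which give the same conditional law. ∎

The case $\mathcal Y_j=[c_j,\infty)$ is the unified skew-normal family (Arellano-Valle and Azzalini, 2006). Wang et al. (2023) showed that permuting the responses makes it non-identifiable. Theorem 2 gives a converse. If the $2^k$ conditional laws are distinct, as they are for almost all parameters, then permutation is the only ambiguity among members of latent dimension at most $k$.

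## 4 Latent Variable Models under Selection Bias

In this section, statements about responses refer to identifiability among regular models, up to relabeling. Proofs are in Appendix A.4.

**Corollary 1 (Selection versus latent variables).** A threshold selection that changes the law of $X$ produces a law that is not a finite mixture of Gaussians. Every regular interval selection model with $k\ge1$ changes the law of $X$.

Hence no selection-free linear Gaussian model can imitate such a selection, however many latent variables it has. In particular, the Tetrad and inverse Tetrad structures are distinguishable.

**Corollary 2 (All ranks of the augmented graph).** Take any selection-augmented DAG with Gaussian response noises and admissible sets as in Definition 2. For almost all edge weights, variances and thresholds, the selected law determines $k$ and $\tau(A,B)$ for all $A,B\subseteq X\cup Y$.

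These numbers include the quantity (1), whether or not it equals a rank of the selected covariance. They also include all the ranks of the unselected model. Algorithms designed for unbiased data, such as those of Silva et al. (2006) and Dong et al. (2024), can be applied to the recovered covariance under their usual assumptions.

In the one-factor model, each latent variable $L_i$ has at least two observed children with nonzero loadings and no other parents. Each response has its parents in $L$. As in Dai et al. (2025), the assignment of children to latent variables is known.

**Corollary 3 (One-factor model).** Suppose $L$ has a nonsingular covariance and is faithful to its DAG. Under any threshold selection, the Markov equivalence class of that DAG is identifiable. In a regular interval selection model, so is the parent set of every response.

For comparison, one selection involving every $L_i$ generically removes all CIs among $L$, which leaves FCI with no information.

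The population need not be Gaussian either.

**Corollary 4 (Gaussian mixtures).** Let $(X,Y)$ be a finite Gaussian mixture, selected by $Y_j\in\mathcal Y_j$ for all $j$. Suppose that the components have distinct $X$-marginals, and that each gives a regular model after its responses are standardized. Within this class, the selected law determines the unselected law of $X$.

Under these conditions, results for linear non-Gaussian models with latent variables (Dai et al., 2026) apply to selected data when the noises are Gaussian mixtures.

## 5 Estimation from Finite Samples

**Theorem 3 (Polynomial-time removal of the bias).** For every $m\ge1$ there are a constant $C$ and an algorithm with the following property. Let $\alpha,\varepsilon,\gamma\in(0,\frac12]$ and $\Sigma\succ0$. Suppose a threshold selection with at most $m$ thresholds keeps a fraction at least $\alpha$ of the population. Using at most $(n/(\alpha\varepsilon\gamma))^{C}$ selected samples and arithmetic operations, the algorithm returns $\hat\mu,\hat\Sigma$ such that, with probability at least $1-\gamma$,
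$$\|\Sigma^{-1/2}(\hat\mu-\mu)\|\le\varepsilon,\qquad\|\Sigma^{-1/2}(\hat\Sigma-\Sigma)\Sigma^{-1/2}\|_F\le\varepsilon.$$
Conversely, for $n=1$, $\alpha=\frac12$, $\gamma=\frac13$ and $\varepsilon\le\frac16$, every estimator with this guarantee needs at least $(6\varepsilon)^{-m}/6$ samples.

The upper bound does not depend on the number of latent variables or on any separation between thresholds. The lower bound comes from responses that are nearly independent of $X$. At a fixed model the problem is better behaved.

**Proposition 2 (Smooth identifiability).** Consider a regular model in which $(X,Y)$ is nondegenerate and every $\delta_j\ne0$. For some $D$, the map from $(\mu,\Sigma,\Delta,\Gamma)$ and the thresholds to the selected moments of order at most $D$ has an injective differential at this model.

This is the usual rank condition for local method-of-moments estimation at rate $N^{-1/2}$ from $N$ samples.

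## 6 Conclusion and Limitations

Under threshold selection, the unselected law of a linear Gaussian model is always identifiable. For regular models, deciding whether two explanations of selected data are equivalent reduces to the same question for unbiased data with the responses observed. We do not give a graphical characterization of that remaining equivalence, or of rank equivalence.

Dai et al. (2025) allow arbitrary response noise, whereas our theorems assume that it is Gaussian. Appendix A.2 extends the identifiability of $\Sigma$ to exponential and Laplace noise, but logistic noise is not covered. The results rely on the distributional form of the population. Finally, the exponent in Theorem 3 is not explicit, its algorithm is not intended for practical use, and we report no experiments.

## A Proofs of Main Results

### A.1 Separating Gaussian factors

Let $\mathcal R$ be the ring of finite sums $\sum_r p_r(t)e^{r(t)}$ in one variable. Here the $p_r$ are complex polynomials, and the $r$ are distinct complex polynomials of degree at most two with $r(0)=0$. Call such an $r$ a *letter* if its degree is exactly two. For words in these letters, define
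$$U_\varnothing=1,\qquad U_{rw}(t)=\int_0^te^{r(u)}U_w(u)\,du.$$

The next lemma is an instance of the independence principle for iterated integrals (Chen, 1977; Deneufchâtel et al., 2011). We adapt the standard minimal-relation argument.

**Lemma 1.** (a) The representation $\sum_rp_re^r$ is unique. Every nonzero ideal of $\mathcal R$ that is closed under differentiation contains $1$.

(b) The functions $U_w$ are linearly independent over $\mathcal R$.

*Proof.* (a) The operator $\frac d{dt}-r'$ sends $pe^{r_0}$ to $(p'+(r_0-r)'p)e^{r_0}$. If $r=r_0$, it differentiates $p$. If $r\ne r_0$, it sends a nonzero $p$ to a nonzero polynomial, by comparison of degrees. Therefore, if $p_{r_0}\ne0$, a product of such operators sends $\sum_rp_re^r$ to a nonzero constant times the unit $e^{r_0}$. Both claims follow.

(b) Suppose there is a nontrivial relation, and restrict to its finitely many letters. Order words by length and then lexicographically. Let $w_0$ be the smallest word that is the largest word of some nontrivial relation $\sum_wf_wU_w=0$.

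Differentiating a relation gives another one, with coefficients
$$f_w'+\sum_re^rf_{rw}. \tag{2}$$
Consider the relations supported on words $\le w_0$. Their coefficients $f_{w_0}$ form a nonzero ideal, which is closed under differentiation by (2). By (a), one of them has $f_{w_0}=1$. Its derivative is supported below $w_0$, so all the expressions (2) vanish. In particular, $f_w$ is constant whenever $|w|=|w_0|$.

Since $1\ne0$, the word $w_0$ is nonempty. Write $w_0=r_0w_1$. Then $f_{w_1}'=-\sum_rf_{rw_1}e^r$, with constant coefficients. By (a), the coefficient $p$ of $e^{r_0}$ in $f_{w_1}$ satisfies $p'+r_0'p=-1$. No polynomial does so, because $r_0'$ has degree one. ∎

For words in pairs $(s,c)\in\mathbb C^2$, put
$$\tilde U_\varnothing=1,\qquad\tilde U_{(s,c)w}(t)=\int_0^ts\,e^{scu-s^2u^2/2}\,\tilde U_w(u)\,du.$$
If some slope $s$ in $w$ is zero, then $\tilde U_w=0$. Otherwise $\tilde U_w$ is a constant multiple of one of the functions $U$, for a word of the same length.

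**Lemma 2.** Let $Z$ be standard normal in $\mathbb R^d$, let $P$ be an intersection of at most $m$ halfspaces, and let $h(t)=\Pr(Z+ta\in P)$. Then
$$h(t)=h(0)+\sum_w\pi_w\Big(\prod_{(s,c)\in w}\varphi(c)\Big)\tilde U_w(t).$$
The number of terms is bounded by a function of $m$. The words have lengths between $1$ and $m$, their entries are real with $|s|\le\|a\|$, and $0\le\pi_w\le1$.

*Proof.* Use induction on $m$. If $P$ is the whole space or has empty interior, $h$ is constant. Otherwise let facet $f$ lie in $\{u_f^\top z=c_f\}$, where $u_f$ is its inward unit normal, and put $s_f=u_f^\top a$. The divergence theorem gives
$$h'(t)=\sum_fs_f\,\varphi(s_ft-c_f)\,h_f(t).$$
Here $h_f$ is the function of the same form defined in $u_f^\perp$ by the projections of $f$ and $a$. The projected facet is an intersection of at most $m-1$ halfspaces. Apply the induction hypothesis, use $\varphi(st-c)=\varphi(c)e^{sct-s^2t^2/2}$, and integrate. ∎

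Let $\mathcal H$ be the real span of the functions $t\mapsto\Pr(Z+A^\top t\in P)$ on $\mathbb R^n$, over all dimensions $d$, matrices $A$ and polyhedra $P$.

**Lemma 3 (Separation).** Let $q_1,\dots,q_l$ be distinct real polynomials on $\mathbb R^n$ of degree at most two that vanish at $0$. Let $p_i$ be polynomials and $H_i\in\mathcal H$. If $\sum_ip_ie^{q_i}H_i=0$, then every $p_iH_i=0$.

*Proof.* For a dense set of directions $v$, the restrictions $q_i(uv)$, $u\in\mathbb R$, are distinct. By Lemma 2, $H_i(uv)=\sum_wc_{iw}U_w(u)$ with constants $c_{iw}$. Lemma 1(b) gives $\sum_ic_{iw}p_i(uv)e^{q_i(uv)}=0$ for every $w$. Lemma 1(a) then gives $c_{iw}p_i(uv)=0$ for every $i$. Thus $p_iH_i$ vanishes on a dense set, and by continuity everywhere. ∎

### A.2 Proof of Theorem 1

Write $X=\mu+AZ$ with $Z$ standard normal and every $W_i$ affine in $Z$. Each sign pattern $b$ of $W$ defines, up to a null set, a polyhedron $P_b$. Completing the square shows that the selected MGF is
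$$e^{q(t)}\frac{H(t)}{H(0)},\qquad H(t)=\sum_{b\in\{0,1\}^m}g(b)\Pr(Z+A^\top t\in P_b). \tag{3}$$
Here $H\in\mathcal H$, and $H(0)>0$ is the probability of being kept. If two such functions were equal and had different exponents $q$, Lemma 3 would force $H=0$. ∎

**Remark (Other response noise).** Suppose some $\epsilon_j$ are exponential or Laplace, with admissible sets as in Definition 2. Integrating these noises out, the selection probability given $Z$ is a finite linear combination of functions $e^{\lambda^\top Z}\mathbf 1_P(Z)$. Each contributes to the MGF an element of $e^{q(t)+(A\lambda)^\top t}\mathcal H$. All these exponents have quadratic part $\frac12t^\top\Sigma t$, so Lemma 3 still identifies $\Sigma$.

### A.3 Proof of Theorem 2

We first recover the attached faces as a partially ordered set, and then read the parameters from it. Primes refer to $\mathcal M'$.

**Preliminaries.** Unions of attached sets are attached. If $I\subsetneq J$ are attached, then $I\cup j$ is attached for some $j\in J\setminus I$. Every set $I$ has a largest attached subset $I^\circ$, and $Y_{I\setminus I^\circ}$ is independent of $(X,Y_{I^\circ})$. Hence $E[X\mid Y_I]=E[X\mid Y_{I^\circ}]$, which gives
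$$\operatorname{Cov}(X\mid Y_I)=\operatorname{Cov}(X\mid Y_{I^\circ}),\qquad\delta_{j|I}=\delta_{j|I^\circ}. \tag{4}$$

For a face $F=(I,c)$, let $q_F$ be the cumulant generating function of $X$ given $Y_I=c$. Let $f_I$ be the density of $Y_I$, with $f_\varnothing=1$. Define
$$M_F(t)=f_I(c)\,E\Big[e^{t^\top X}\prod_{j\notin I}\mathbf 1\{Y_j\in\mathcal Y_j\}\ \Big|\ Y_I=c\Big].$$
The selected MGF is proportional to $M_\varnothing$. Tilting the conditional Gaussian law by $e^{t^\top X}$ shifts $Y_j$ by $\delta_{j|I}^\top t$, so
$$M_F(t)=f_I(c)\,e^{q_F(t)}\Pr\big(Y_j+\delta_{j|I}^\top t\in\mathcal Y_j\text{ for all }j\notin I\ \big|\ Y_I=c\big).$$
Thus $M_F$ is positive and lies in $e^{q_F}\mathcal H$.

Put $o(j,b)=1$ if $b$ is a left endpoint of $\mathcal Y_j$, and $o(j,b)=-1$ if it is a right endpoint. For $j\notin I$, the face $F+(j,b)$ obtained by adding the condition $Y_j=b$ is called a *cover* of $F$. Differentiating the last probability produces one boundary term for each threshold. Undoing the tilt in each term gives
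$$(\nabla-\nabla q_F)M_F=\sum_{j\notin I}\ \sum_{b\in\partial\mathcal Y_j}o(j,b)\,\delta_{j|I}\,M_{F+(j,b)}. \tag{5}$$

Let $F$ be attached. If $I\cup j$ is not attached, then $Y_j$ is independent of $(X,Y_I)$, and $\delta_{j|I}=0$. If $I\cup j$ is attached and the model is regular, then $\delta_{j|I}\ne0$, since otherwise $q_{F+(j,b)}=q_F$. So only attached covers occur in (5), and in a regular model all of them occur.

**Step 1: Every attached face reappears.** We claim that for every attached $F$, the function $M_F$ is a linear combination of functions $M'_G$ with $G$ attached and $q'_G=q_F$.

For $F=\varnothing$ this follows from Theorem 1. Suppose it holds for $F$, and apply $\nabla-\nabla q_F$ to both sides. By (5), the left side becomes a sum over the attached covers of $F$, with distinct exponents and nonzero vector coefficients. The right side becomes a combination of functions $M'_G$ with $G$ attached. Group the terms by exponent and apply Lemma 3 in each coordinate. This proves the claim for every attached cover of $F$, and hence for every attached face.

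Since $M_F\ne0$, each of the distinct exponents $q_F$ belongs to an attached face of $\mathcal M'$. This proves (a).

**Step 2: Matching the faces.** Now let $\mathcal M'$ be regular. Step 1, applied in both directions, gives a bijection $F\mapsto F'$ between attached faces such that $q_F=q'_{F'}$ and $M_F$ is a positive multiple of $M'_{F'}$.

Compare (5) for $F$ and $F'$ using Lemma 3. It follows that $G$ covers $F$ exactly when $G'$ covers $F'$. Moreover, if $G=F+(j,b)$ and $G'=F'+(j',b')$, then
$$o(j,b)\,\delta_{j|I}\ \text{ is a positive multiple of }\ o'(j',b')\,\delta'_{j'|I'}. \tag{6}$$
Covers generate the extension order on attached faces, so the bijection is an order isomorphism. Maximal chains have $k$ and $k'$ steps respectively. Hence $k=k'$.

**Step 3: Matching the responses.** Fix a face $F_*$ with index set $[k]$. The attached faces below $F_*$ correspond to the attached subsets of $[k]$, and likewise for $F'_*$. We obtain an order isomorphism $I\mapsto I'$ between attached sets.

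The image of a step $I\subset I\cup j$ adds a single index. We claim that this index depends only on $j$. Suppose $I\cup l$ is also attached, with $l\notin I\cup j$. The images $I'\cup j'$ and $I'\cup l'$ are distinct, and their only common cover is $I'\cup\{j',l'\}$. So the step that adds $j$ to $I\cup l$ again has an image that adds $j'$. Now suppose $j$ can be added to two attached sets $I$ and $J$. Enlarge each of them to $I\cup J$ through attached sets, one element at a time. The added index in the image never changes, which proves the claim.

Following a maximal chain shows that $j\mapsto j'$ is a permutation. Relabel so that it is the identity. The two models then have the same attached sets. Change the signs of responses in $\mathcal M'$ so that, for each $j$, the thresholds of $F_*$ and $F'_*$ have the same value of $o$. A sign change reverses both $o$ and $\delta$, so (6) remains true.

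**Step 4: Recovering $\Delta$ and $\Gamma$.** The Hessian of $q_F$ is $\operatorname{Cov}(X\mid Y_I)$. By (4), these covariances agree in the two models for every $I\subseteq[k]$. For $j\notin I$, put
$$d_{j|I}=\delta_{j|I}\big/\sqrt{\operatorname{Var}(Y_j\mid Y_I)}.$$
Then $d_{j|I}d_{j|I}^\top=\operatorname{Cov}(X\mid Y_I)-\operatorname{Cov}(X\mid Y_{I\cup j})$, so $d'_{j|I}=\pm d_{j|I}$. When this vector is nonzero, (4) and (6) show that the sign is positive. Thus $d'_{j|I}=d_{j|I}$ in all cases. Taking $I=\varnothing$ gives $\Delta'=\Delta$.

Fix $j\ne l$ and let $J=[k]\setminus\{j,l\}$. Write the partial correlation of $Y_j$ and $Y_l$ given $Y_J$ as $\cos\theta$, with $0<\theta<\pi$. Orthonormalizing the two residuals in both orders gives
$$d_{l|J}=\cos\theta\;d_{j|J}+\sin\theta\;d_{l|J\cup j},\qquad d_{j|J\cup l}=\sin\theta\;d_{j|J}-\cos\theta\;d_{l|J\cup j}.$$
Equivalently,
$$d_{l|J}+\mathrm i\,d_{j|J\cup l}=e^{\mathrm i\theta}\big(d_{j|J}-\mathrm i\,d_{l|J\cup j}\big). \tag{7}$$

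Since $[k]$ is attached, some index can be added to $(J\cup j)^\circ$ to give an attached set. By maximality, that index is $l$. Regularity and (4) then give $d_{l|J\cup j}\ne0$. So (7) determines $\theta$, and $\theta'=\theta$.

These partial correlations determine $\Gamma^{-1}$ up to scaling its rows and columns by a positive diagonal matrix. Since $\Gamma$ and $\Gamma'$ both have unit diagonal, $\Gamma'=\Gamma$.

**Step 5: Recovering the admissible sets.** Number the responses so that every $[j]$ is attached. Suppose inductively that $F_*$ and $F'_*$ have the same thresholds on $I=[j-1]$. Let $F=(I,c)$ be this common restriction.

Two distinct attached covers of $F$ have a common attached cover exactly when they add different indices. The restrictions of $F_*$ and $F'_*$ to $[j]$ correspond to each other. Hence the bijection matches all covers of $F$ that add $j$ with those of $F'$ that add $j$.

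The conditional mean of $X$ at $F+(j,b)$ is
$$E[X\mid Y_I=c]+\delta_{j|I}\,\frac{b-E[Y_j\mid Y_I=c]}{\operatorname{Var}(Y_j\mid Y_I)}.$$
By Step 4, this is the same injective function of $b$ in both models. Matched thresholds are therefore equal, and by (6) they have the same value of $o$. Hence $\mathcal Y'_j=\mathcal Y_j$, and $F_*$ and $F'_*$ agree on $[j]$. This completes the induction. ∎

### A.4 Proofs of Proposition 1 and the Corollaries

*Proposition 1.* (a) The matrix $\Sigma-\operatorname{Cov}(X\mid Y_I)=\Delta_I\Gamma_{I,I}^{-1}\Delta_I^\top$ has column space $\operatorname{span}\{\delta_j:j\in I\}$, which determines $I$. The conditional mean $\mu+\Delta_I\Gamma_{I,I}^{-1}c$ then determines $c$.

(b) Of two distinct attached faces, one, say $(I,c)$, uses a threshold $(j,c_j)$ that the other does not. The difference of their conditional means is a linear function of the thresholds. In it, $c_j$ has the nonzero coefficient $\delta_{j|I\setminus j}/\operatorname{Var}(Y_j\mid Y_{I\setminus j})$. So the difference vanishes only on a null set.

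(c) Use unstandardized responses. The noise variances then affect only the diagonal of $\Gamma$. For small $x_i=1/\Gamma_{ii}$, the Neumann series gives
$$\delta_{j|I\setminus j}=\delta_j+\sum_{r\ge1}(-1)^r\sum_{i_1,\dots,i_r}\Gamma_{ji_1}\Gamma_{i_1i_2}\cdots\Gamma_{i_{r-1}i_r}\,\delta_{i_r}\,x_{i_1}\cdots x_{i_r},$$
where the indices lie in $I\setminus j$ and consecutive ones differ. Take a shortest path from $j$ to the root within $I$. Its term is nonzero. The path has no chords, so no other nonzero term has the same monomial. Thus $\delta_{j|I\setminus j}$ is a nonzero rational function of the variances. ∎

*Corollary 1.* Suppose (3) equals $\sum_a\pi_ae^{q_a}$ with distinct $q_a$ and positive $\pi_a$. Constants belong to $\mathcal H$, so Lemma 3 shows that the only exponent is $q$. The law is therefore unchanged. An unchanged law is explained by the model with $k=0$, which has one attached face. By Theorem 2(a), this is impossible for a regular model with $k\ge1$. ∎

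*Corollary 2.* By Proposition 1 and Fubini's theorem, almost all parameters give a regular model. Theorem 2 identifies the covariance of $(X,Y)$ up to relabeling and rescaling $Y$. Its generic ranks are the numbers $\tau(A,B)$. ∎

*Corollary 3.* Choose two children of each $L_i$ and collect them in vectors $X^{(1)}$ and $X^{(2)}$. Theorem 1 identifies
$$S=\operatorname{Cov}(X^{(1)},X^{(2)})=D_1\operatorname{Cov}(L)D_2,$$
where $D_1,D_2$ are invertible diagonal matrices of loadings. Now $L_A$ and $L_B$ are independent given $L_C$ exactly when $\operatorname{rank}S_{A\cup C,B\cup C}=|C|$. By faithfulness, this gives the Markov equivalence class. Theorem 2 identifies $S^{-1}\operatorname{Cov}(X^{(1)},Y_j)$ up to sign. This vector is a nonzero multiple of $D_2^{-1}\beta_j$, whose support is the parent set of $Y_j$. ∎

*Corollary 4.* The selected MGF is proportional to $\sum_a\pi_ae^{q_a}H_a$, with mixture weights $\pi_a$, distinct $q_a$ and $H_a\in\mathcal H$. Lemma 3 identifies the $q_a$, and the functions $\pi_aH_a$ up to a common factor. This gives the selected law of each component. Theorem 2 then identifies its retention probability $H_a(0)$. The weights follow from $\sum_a\pi_a=1$. ∎

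### A.5 Proof of Theorem 3

Constants depend only on $m$. The use of the Hilbert basis theorem to pass to finitely many moments follows Belkin and Sinha (2010). Selected moments are not polynomials in the model parameters, so we first embed the model in a family where they are.

**Step 1: A polynomial family.** By (3) and Lemma 2, the selected MGF of any projection $v^\top X$ has the form
$$\Psi_p(t)=e^{\nu t+\sigma^2t^2/2}\Big(1+\sum_w\kappa_w\tilde U_w(t)\Big),$$
where $\nu$ and $\sigma^2$ are its unselected mean and variance. By padding with zero terms, fix the number of words of each length $1,\dots,m$. Treat $\nu$, $\sigma^2$, the $\kappa_w$ and all entries $(s,c)$ of the words as free coordinates of $p\in\mathbb C^\ell$, where $\ell$ depends only on $m$.

Each $a_j(p)=\Psi_p^{(j)}(0)$ is a polynomial in $p$. By the Hilbert basis theorem, the ideal generated by all differences $a_j(p)-a_j(p')$ is generated by those with $j\le D$, for some $D$. On its complex zero set, $\Psi_p=\Psi_{p'}$. By Lemma 1(b), the coefficients of $U_\varnothing$ then agree, so $\nu=\nu'$ and $\sigma^2=\sigma'^2$.

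By the Nullstellensatz, the ideal contains $(\nu-\nu')^\rho$ and $(\sigma^2-\sigma'^2)^\rho$ for some $\rho\ge1$. Therefore, for $B\ge2$ and $\|p\|_\infty,\|p'\|_\infty\le B$,
$$|\nu-\nu'|^\rho+|\sigma^2-\sigma'^2|^\rho\le B^{C_0}\max_{j\le D}|a_j(p)-a_j(p')|. \tag{8}$$

**Step 2: Normalization.** The selected density of $v^\top X$ is at most $1/\alpha$ times its unselected density. The same bound therefore holds for its absolute moments about $\nu$. In particular, its selected mean is within $\sigma/\sqrt\alpha$ of $\nu$, and its selected variance is at most $\sigma^2/\alpha$. A density bounded by $K$ has variance at least $1/(12K^2)$, so the selected variance is also at least $\alpha^2\sigma^2/2$.

Center and whiten the data using polynomially many samples. By Chebyshev's inequality, with probability at least $1-\gamma/2$ the selected law then has mean of norm at most one and covariance eigenvalues in $[\frac12,2]$. In these coordinates the eigenvalues of $\Sigma$ lie in $[\alpha/2,4/\alpha^2]$, and $\|\mu\|\le1+2\alpha^{-3/2}$.

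By polarization, it now suffices to estimate $\nu$ and $\sigma^2$ within $\varepsilon_1=\alpha\varepsilon/(4n)$ for the vectors $v=e_i$ and $v=e_i+e_j$.

**Step 3: Fitting moments.** Fix such a $v$, and let $p$ be the real parameter given by Lemma 2. All its coordinates except the offsets $c$ have absolute value at most $\alpha^{-C_1}$. Obtain $p^\circ$ by setting to zero all parameters of each word that has an offset with $|c|>B$.

The coefficient of such a word contains the factor $\varphi(\max|c|)$. The other factors in its contribution to $a_j$, for $j\le D$, grow polynomially in $\max|c|$ and $1/\alpha$. Hence
$$\max_{j\le D}|a_j(p)-a_j(p^\circ)|\le\alpha^{-C_2}e^{-B^2/4}.$$
Take $B=(\alpha\varepsilon_1)^{-C_3}$ and $\eta=\varepsilon_1^\rho B^{-C_0}/5$. For large enough $C_3$, this error is at most $\eta$, and $\|p^\circ\|_\infty\le B$.

With probability at least $1-\gamma/2$, polynomially many fresh samples estimate the first $D$ moments within $\eta$ for all the vectors $v$. Since $\ell$ and $D$ are constants, a grid of polynomial size in $[-B,B]^\ell$ contains a point whose values $a_j$ are within $\eta$ of those of $p^\circ$.

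Return the grid point that best fits the empirical moments in the maximum norm. Its values $a_j$ are within $3\eta$ of the empirical moments, and so within $5\eta$ of those of $p^\circ$. By (8), its $\nu$ and $\sigma^2$ have error at most $\varepsilon_1$.

**Step 4: The lower bound.** Let $Y\sim N(0,1)$. The weight $\psi_0(y)=e^{-y^2/2}$ keeps a fraction $1/\sqrt2$ and turns the law of $Y$ into $N(0,\frac12)$. Consider the convex set of vectors $(\int y^j\psi\varphi\,dy)_{0\le j<m}$ with $0\le\psi\le1$. The vector given by $\psi_0$ is an interior point, because $\int r\psi_0\varphi<\int\max(r,0)\varphi$ for every nonzero polynomial $r$.

By the generalized Neyman–Pearson lemma (Lehmann and Romano, 2005, Theorem 3.6.1), every interior point is attained by an indicator $\mathbf 1\{y^m>r(y)\}$ with $\deg r<m$. This is a selection with at most $m$ thresholds. Under it, $Y$ has the same moments as $N(0,\frac12)$ below order $m$, so
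$$G(u)=E_{\rm sel}\,e^{uY-u^2/4}=1+\sum_{j\ge m}G_j\frac{u^j}{j!}.$$

For $0<a\le1$, let $X=aY+\sqrt{1-a^2/2}\,E_1$, with $E_1$ an independent standard normal. Then $\operatorname{Var}X=1+a^2/2$ and $E_{\rm sel}\,e^{tX-t^2/2}=G(at)$. Parseval's identity for Hermite polynomials shows that the $\chi^2$ divergence of the selected law from $N(0,1)$ is
$$\sum_{j\ge m}a^{2j}G_j^2/j!.$$
At $a=1$ the selected density is at most $\sqrt2$ times that of $N(0,\frac32)$, so this sum is at most $4/\sqrt3-1<2$. In general it is therefore at most $2a^{2m}$.

Take $a^2=6\varepsilon$. An estimator with the stated guarantee distinguishes this model from unselected $N(0,1)$ data with error probability at most $\frac13$. The laws of $N$ samples then have total variation distance at least $\frac13$, and hence $\chi^2$ divergence at least $\frac49$. So $(1+2a^{2m})^N\ge\frac{13}9$, which gives $N\ge(6\varepsilon)^{-m}/6$. ∎

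### A.6 Proof of Proposition 2

All faces are attached, so all the $q_F$ are distinct. Write $M_\varnothing(t)=e^{q(t)}h(\Delta^\top t)$, where $h(z)=\Pr(Y+z\in\prod_j\mathcal Y_j)$. Plackett's (1954) identity states that $\partial h/\partial\Gamma_{jl}=\partial^2h/\partial z_j\partial z_l$ for $j<l$. The derivative along a direction in parameter space is therefore
$$\dot M_\varnothing=\dot q\,M_\varnothing+\sum_{j,b}o(j,b)(\dot\delta_j^\top t-\dot b)M_{(j,b)}+\sum_{j<l}\dot\Gamma_{jl}\sum_{b,c}o(j,b)o(l,c)M_{(j,b)+(l,c)}.$$

If every selected moment has derivative zero, then $\dot M_\varnothing=\lambda M_\varnothing$ for a constant $\lambda$. Lemma 3 gives $\dot q=\lambda$, $\dot\delta_j=0$, $\dot b=0$ and $\dot\Gamma=0$. Since $\dot q(0)=0$, the direction is zero. The parameter space has finite dimension, so finitely many moments already have an injective differential. ∎

## B Related Work

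**Causal discovery under selection.** The closest work is Dai et al. (2025), from which we take the selection model and the questions. Qiu et al. (2026b) use the fact that hard truncation of observed variables preserves the score function. Qiu et al. (2026a) identify treatment effects, in particular under hard truncation or selection probabilities bounded away from zero. Selection on latent variables generally has neither property.

**Unknown truncation.** Kontonis et al. (2019), Lee et al. (2024), Liu et al. (2026) and arXiv:2612.08812 study estimation when samples are truncated to an unknown subset of the observed space. There the density equals a Gaussian density up to a constant on its support, so identifiability is immediate. With hidden coordinates it can fail for a single quadratic inequality (Example 3). What is new in Theorem 3 is that it allows hidden coordinates. Its lower bound uses moment matching, as do the statistical query bounds of Diakonikolas et al. (2024).

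**Hidden truncation.** Models with one hidden threshold are classical (Arnold and Beaver, 2000). Miao et al. (2016) prove identifiability for normal and normal mixture outcomes under a single missingness mechanism, including the probit one. We know of no earlier identifiability theorem for an unknown number of dependent hidden thresholds. Theorem 2 plays a role for selection similar to that of the uniqueness theorem for overcomplete independent component analysis (Eriksson and Koivunen, 2004) for latent causes.

**Gaussian probabilities of polyhedra.** The form (3) goes back to Tallis (1961). Differential identities over faces, such as (5) and the recursion in Lemma 2, belong to a line of work that includes Plackett (1954) and Koyama (2016). Our contribution is to combine them with the independence of iterated integrals, and so to recover the Gaussian law and the polyhedra from a projection.
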